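\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On the exact order of the error in the Hermite spline conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limit theory proposed by \cite{BW07} for $k$-monotone densities, $k\ge3$, uses a
Hermite spline interpolant of degree $2k-1$ whose error was conjectured to be bounded
independently of the knots. \cite{BFW} argued against the conjecture and suggested
keeping the knots apart. We determine the exact cost of this remedy. For every
$f\in C^{2k}[0,1]$ that is not a polynomial of degree less than $2k$, the largest error
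over $\delta$-separated knots has order $\delta^{-\gamma_k}$ as $\delta\to0$, where
$$\gamma_k=\sum_{i\ge0}\big(2k+1-9\cdot2^i\big)_+=2k\log_2k+O(k).$$
We also find the exact exponent for the Sobolev classes $W^r_p$, $2\le r\le2k$, and the
critical moment of the error for uniform random knots when $k\ge5$. The method gives the
exponent of every spline interpolation scheme with a fixed number of sites that satisfies
a strict Schoenberg--Whitney condition. For not-a-knot splines of degree $2k-1$ with at
least two knots, it equals $k-2$.

\medskip\noindent
\textbf{Keywords:} Hermite spline, $k$-monotone, lower bound, Peano kernel,
Gelfand--Tsetlin polytope.
\end{abstract}

\section{Introduction}

For an integer $k\ge2$, a density $g_0$ on $(0,\infty)$ is $k$-monotone when each of the
functions $(-1)^jg_0^{(j)}$, $0\le j\le k-2$, is nonincreasing and convex. The pointwise
limit laws of its maximum likelihood and least squares estimators were found by
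\cite{GJW} for $k=2$. The extension to $k\ge3$ proposed by \cite{BW07} goes through the
spline $\Hk f$ of degree $2k-1$ that matches $f$ and $f'$ at its $2k-4$ simple knots and
at the two end points. It requires bounds on $f-\Hk f$ that do not depend on the knots,
both for a truncated power of degree $k-1$ (Conjecture~1) and for $f\in C^{2k}$
(Conjecture~2). Bounds of this kind hold for complete spline interpolation; see
\cite{Sh}.

The simulations of \cite{BW05} produced some enormous errors, which were put down to
ill-conditioning. Later, \cite{BFW} presented an argument against Conjecture~2 for $k=3$
and listed three possible repairs. Their Option~A restricts the conjectures to separated
knots. Their Options~B and~C measure the interpolation errors in $L_2$, instead of
through an envelope. No rate of growth for the error was obtained there, so the gain to
be expected from these options remained unknown.

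The purpose of this note is to find the rate. When the knots are at least $\delta$ apart,
the best constants in the two conjectures are of the order of explicit powers of
$1/\delta$. Both exponents are asymptotic to $2k\log_2k$, and hence grow faster than the
degree. They are attained by clusters of $3,6,12,\ldots$ knots, each of which amplifies
the error created by the next. Additional smoothness does not help: every function in
$C^{2k}$ that is not reproduced by $\Hk$ exhibits the full exponent of Conjecture~2. This
exponent vanishes for $k=3$, so the conclusion of \cite{BFW} in that case needs a
correction, which we explain in Section~\ref{sec:exp}.

Our tool is a two-sided estimate of the Peano kernel, valid for all positions of the
knots. It comes from a quantitative form of the theorem of \cite{SW}. We write the
collocation determinant as the volume of a polytope of interlacing arrays, and compare
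this volume with that of a box. The link between spline determinants and interlacing
arrays is known, see \cite{Ol} and the references there, and the comparison uses the
subdivision of an order polytope by linear extensions, as in \cite{St}. Lower bounds for
the norm of a spline interpolation projector on continuous functions go back to
\cite{dB75}. The bounds here concern the error for smooth functions and are matched by
upper bounds.

The results are stated in the next section. In Section~3 we estimate the Peano kernel,
and in Section~4 we derive the exponents. In Section~5 we return to the three options.

\section{The spline conjectures for separated knots}

We first fix the notation. Let $k\ge3$, $N=2k-3$ and
$0=\tau_0<\tau_1<\cdots<\tau_N=1$. Then $\Hk f$ is the spline of degree $2k-1$ with simple
knots $\tau_1,\ldots,\tau_{N-1}$ such that
$$(\Hk f)(\tau_j)=f(\tau_j),\qquad(\Hk f)'(\tau_j)=f'(\tau_j),\qquad j=0,\ldots,N.$$
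Let $\mathcal T_\delta$ be the set of sequences $\tau$ with $\tau_{j+1}-\tau_j\ge\delta$
for all $j$. Put $\varphi_{r,t}(x)=(x-t)_+^{r-1}/(r-1)!$ and
$K_r(x,t)=\varphi_{r,t}(x)-\Hk\varphi_{r,t}(x)$. For $2\le r\le2k$ and $f\in W^r_p[0,1]$,
Taylor's formula gives
\begin{equation}\label{peano}
f(x)-\Hk f(x)=\int_0^1K_r(x,t)f^{(r)}(t)\,dt .
\end{equation}
With $1/p+1/p'=1$, the best constant for $\delta$-separated knots is therefore
$$\Lambda_{r,p}(\delta)
=\sup_{\tau\in\mathcal T_\delta}\ \sup_{\|f^{(r)}\|_p\le1}\|f-\Hk f\|_\infty
=\sup_{\tau\in\mathcal T_\delta}\ \sup_x\|K_r(x,\cdot)\|_{p'} .$$
Conjectures 1 and 2 assert that $\Lambda_{k,1}(\delta)$ and $\Lambda_{2k,\infty}(\delta)$,
respectively, stay bounded as $\delta\to0$. We write $A\asymp B$ when $A/B$ lies between
two positive constants for all small $\delta$.

\subsection{The exact exponents}\label{sec:exp}

Define
$$\gamma_k=\sum_{i\ge0}(2k+1-9\cdot2^i)_+,\qquad
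\lambda_k=\sum_{i\ge0}(2k+1-12\cdot2^i)_+,\qquad\beta_k=k-2+\lambda_k .$$
Each sum has $\log_2k+O(1)$ nonzero terms, so all three numbers equal $2k\log_2k+O(k)$.

\begin{Theorem}\label{thm:every}
Let $k\ge3$, and suppose that $f\in C^{2k}[0,1]$ is not a polynomial of degree less than
$2k$. Then, with constants depending on $k$ and $f$,
$$\sup_{\tau\in\mathcal T_\delta}\|f-\Hk f\|_\infty\asymp\delta^{-\gamma_k}.$$
\end{Theorem}

\begin{Theorem}\label{thm:sob}
Let $k\ge3$, $2\le r\le2k$ and $1\le p\le\infty$. Then, with constants depending only on
$k$,
$$\Lambda_{r,p}(\delta)\asymp\delta^{-\max\{\gamma_k,\ \lambda_k+2k-3-r+1/p\}} .$$
In particular, $\Lambda_{2k,\infty}(\delta)\asymp\delta^{-\gamma_k}$,
$\Lambda_{k,1}(\delta)\asymp\delta^{-\beta_k}$ and
$\Lambda_{k,2}(\delta)\asymp\delta^{-\beta_k+1/2}$.
\end{Theorem}

Some values of the exponents are
$$\begin{array}{l|cccccccccc}
k&3&4&5&6&7&8&9&10&20&50\\\hline
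\beta_k\ \text{(Conjecture 1)}&1&2&3&5&8&11&14&17&64&272\\
\gamma_k\ \text{(Conjecture 2)}&0&0&2&4&6&8&11&15&60&269
\end{array}$$
The value $\gamma_3=0$ contradicts Section~3 of \cite{BFW}. It is shown there that the
fifth derivative of an error function $\mathcal E_3$ is unbounded as the knots coalesce,
and the unboundedness of $\mathcal E_3$ is then inferred from the Landau--Kolmogorov
inequality. That inequality requires $\mathcal E_3^{(5)}$ to be absolutely continuous,
whereas it jumps at the knots. So the last step is not valid.

The next result concerns the random knots used by \cite{BW05}.

\begin{Theorem}\label{thm:random}
Let $k\ge5$, let $f$ be as in Theorem~\ref{thm:every}, and let $\tau_1,\ldots,\tau_{2k-4}$
be the order statistics of independent uniform variables on $(0,1)$. For $s>0$,
$$E\|f-\Hk f\|_\infty^s<\infty\quad\text{if and only if}\quad s<\frac1{k-4}.$$
\end{Theorem}

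In particular the mean error is infinite. The heavy tail is produced by the first three,
or the last three, interior knots coming together. This agrees with Table~4 of
\cite{BW05}, which lists eight extreme configurations for $k=7,\ldots,10$. In each of
them, the first three or the last three interior knots lie in an interval of length
$0.01$.

\subsection{General interpolation schemes}

Fix $d\ge2$, $N\ge2$ and nonnegative integers $a_j,b_j$, $0\le j\le N$, with
$a_j+b_j\ge1$, $b_0=b_N=0$ and $\sum a_j=d+\sum b_j$. Given \emph{sites}
$0=\tau_0<\cdots<\tau_N=1$, let $\mathcal If$ be the spline of degree $d-1$ that has a knot
of multiplicity $b_j$ at $\tau_j$ and matches $f,\ldots,f^{(a_j-1)}$ there. We call
$\tau_j$ a \emph{node} of multiplicity $a_j$. Define the \emph{heights}
$h_j=\sum_{i\le j}(a_i-b_i)$ and assume that
\begin{equation}\label{strict}
b_j<h_{j-1}<d-a_j,\qquad j=1,\ldots,N-1 .
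\end{equation}
List the nodes $\xi_i$ and the knots $\theta_i$ in increasing order, with multiplicities.
Condition \eqref{strict} implies that $a_j+b_j\le d$ for all $j$ and that
$\xi_i<\theta_i<\xi_{i+d}$ for all $i$. Under these two conditions the interpolation
problem has a unique solution \citep{SW,KZ}. We define $K_r$ and $\mathcal T_\delta$ as
before, with $\mathcal I$ in place of $\Hk$. Formula \eqref{peano} then holds with $r=d$.

A \emph{block} is a set $B=\{\tau_i,\ldots,\tau_j\}$ of consecutive interior sites. With
$h=h_{i-1}$, $h'=h_j$ and $b=b_i+\cdots+b_j$, its two weights are
$$\omega^+(B)=(d-1-h-h')_+\,\one\{b>h\},\qquad
\omega^-(B)=(h+h'-d-1)_+\,\one\{b>d-h'\}.$$
The reflection $x\mapsto1-x$ preserves \eqref{strict} and exchanges the two weights. Let
$\Gamma^\pm$ be the maximum of $\sum\omega^\pm(B)$ over families of disjoint blocks, and
put $\Gamma=\max\{\Gamma^+,\Gamma^-\}$.

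\begin{Theorem}\label{thm:general}
Under \eqref{strict}, with constants depending only on $d$, $N$ and the multiplicities,
$$\sup_{\tau\in\mathcal T_\delta}\ \sup_{\|f^{(d)}\|_\infty\le1}\|f-\mathcal If\|_\infty
\asymp\delta^{-\Gamma}.$$
Hence the error is bounded independently of the sites if and only if all weights vanish.
\end{Theorem}

Complete spline interpolation has $d=2k$ and $h_0=\cdots=h_{N-1}=k$, so $\Gamma=0$, as
expected. Not-a-knot interpolation of degree $2k-1$ has $a_j=1$ for all $j$ and simple
knots at $\tau_k,\ldots,\tau_{N-k}$. In the cubic case, \cite{dB85} showed that it
converges without any restriction on the mesh ratios. Higher degrees behave differently.

\begin{Corollary}\label{cor:nak}
For not-a-knot interpolation of degree $2k-1\ge3$ with $N\ge2k+1$, we have $\Gamma=k-2$.
\end{Corollary}

\section{Connection to Gelfand--Tsetlin polytopes}

\subsection{The collocation determinant}

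Let $X=(\xi_1<\cdots<\xi_{m+d})$ and $T=(\theta_1<\cdots<\theta_m)$ be disjoint sets of
simple nodes and knots. Let $\Delta(X,T)$ be the determinant of the values on $X$ of
$$1,\ x,\ \ldots,\ x^{d-1}/(d-1)!,\ \varphi_{d,\theta_1},\ \ldots,\ \varphi_{d,\theta_m}.$$
The height at $y$ is $h(y)=\#\{i:\xi_i<y\}-\#\{i:\theta_i<y\}$. Consider an interval
$(y,y')$, with end points outside $X\cup T$, that contains $a$ nodes and $b$ knots. With
$h=h(y)$ and $h'=h(y')=h+a-b$, put
\begin{equation}\label{Al}
A_l=a-\min(l,h')+(l+h-d)_+=\max\{a-l,\ b-d+l,\ b-h,\ a+h-d\}.
\end{equation}
Finally, with $\theta_j=-\infty$ for $j\le0$ and $\theta_j=+\infty$ for $j>m$, put
$$I^l_i=[L^l_i,R^l_i]=\big[\max(\xi_i,\theta_{i+l-d}),\ \min(\xi_{i+l},\theta_i)\big],
\qquad1\le i\le m+d-l .$$

\begin{Lemma}\label{lem:det}
Suppose that $0\le h(y)\le d$ for all $y$, and let $M=\sum_{l=1}^{d-1}(m+d-l)$. Then
$$\frac1{M!}\prod_{l=1}^{d-1}\prod_i|I^l_i|\ \le\ \Delta(X,T)\ \le\
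\prod_{l=1}^{d-1}\prod_i|I^l_i| .$$
For $1\le l\le d-1$, exactly $(A_l)_+$ of the intervals $I^l_i$ lie in $(y,y')$.
\end{Lemma}

\begin{proof}
Write $z'\prec z$ if $z'$ has one entry fewer than $z$ and $z_i\le z'_i\le z_{i+1}$ for all
$i$. For absolutely continuous $v_1,v_2,\ldots$, subtracting consecutive rows gives
\begin{equation}\label{step}
\det[1,v_1,v_2,\ldots](z)=\int_{z'\prec z}\det[v_1',v_2',\ldots](z')\,dz' .
\end{equation}
After $d-1$ such steps, the functions are $1$ and the indicators of $(\theta_j,\infty)$.
Their determinant at $z$ equals $\one\{T\prec z\}$ almost everywhere. Thus $\Delta(X,T)$
is the volume of the polytope of arrays
$$T=z^d\prec z^{d-1}\prec\cdots\prec z^1\prec z^0=X,$$
whose free entries are those of rows $1,\ldots,d-1$. Interlacing forces $z^l_i\in I^l_i$,
and the upper bound follows.

The hypothesis on $h$ gives $\xi_i<\theta_i<\xi_{i+d}$. Hence $L^l_i<R^l_i$ for
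$1\le l\le d-1$, while $L^0=R^0=X$ and $L^d=R^d=T$. Both arrays $L$ and $R$ satisfy the
interlacing inequalities. Arrange the $M$ free positions in a total order compatible with
these inequalities, and let $(s^l_i)\in[0,1]^M$ be increasing for that order. Then
$z^l_i=(1-s^l_i)L^l_i+s^l_iR^l_i$ also satisfies them, because this expression is
nondecreasing in each of $L^l_i$, $R^l_i$ and $s^l_i$. The admissible $s$ fill a volume
$1/M!$, which proves the lower bound.

If $\nu$ nodes lie below $y$, then $L^l_i<y$ exactly when $i\le\nu-(l+h-d)_+$, and
$R^l_i<y'$ exactly when $i\le\nu+a-\min(l,h')$. The first threshold is nonnegative, the
second is at most $m+d-l$, and their difference is $A_l$.
\end{proof}

\subsection{Clusters and the Peano kernel}

Consider a scheme satisfying \eqref{strict}. Fix $2\le r\le d$ and two points $0<x<t<1$
that are not sites. The case $t<x$ follows by reflection, because
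$(\cdot-t)_+^{r-1}$ and $(-1)^r(t-\cdot)_+^{r-1}$ differ by a polynomial of degree less
than $d$.

Let $Q$ consist of the sites together with $x$ and $t$. A \emph{gap} is an interval
between neighbouring points of $Q$. Cutting $Q$ at all gaps longer than $\eps$ divides it
into \emph{$\eps$-clusters}. For a cluster $C$, define $a,b,h,h'$ and $A_l$ from an
interval $(y,y')$ with $(y,y')\cap Q=C$ and $y,y'\notin Q$, counting nodes and knots with
multiplicity. Let $\tilde a,\tilde h,\tilde h'$ and $\tilde A_l$ be the corresponding
numbers when $x$ is counted as an additional node and $t$ as an additional knot. The
\emph{gain} of $C$ is
$$\phi(C)=\sum_{l=1}^{d-1}\Big\{(A_l)_+-\big(\tilde A_l-\one\{t\in C,\ l\ge r\}\big)_+\Big\},$$
and $\Phi(\eps)$ denotes the sum of the gains of all $\eps$-clusters. Note that $|\Phi|$ is
bounded by a constant depending only on the scheme. Note also that \eqref{strict} gives
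$1\le h(y)\le d-1$ for $0<y<1$.

\begin{Lemma}\label{lem:gain}
\begin{enumerate}
\item[(i)] A cluster to the left of $x$ or to the right of $t$ has gain $0$.
\item[(ii)] A cluster strictly between $x$ and $t$ has gain $d-1-h-h'$ if $b>h$ and
$h+h'\le d-2$. We then call it \emph{active}. Otherwise its gain is at most $0$, and it
equals $0$ if $b<h<d-a$.
\item[(iii)] A cluster containing $x$ has gain at most $0$.
\item[(iv)] A cluster containing $t$ but not $x$ has gain at most $(d-h-r)_+$. The gain
equals $d-h-r$ if $b>h$ or $a+h>d$.
\item[(v)] The clusters $\{x\}$ and $\{t\}$ have gain $0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In case (i), $\tilde A_l=A_l$. In case (ii), $a$ and $b$ are unchanged and both heights
increase by one. By \eqref{Al},
$$(A_l)_+=\max\{a-l,\ b-d+l,\ w\},\qquad w=\max\{b-h,\ a+h-d,\ 0\},$$
and $(\tilde A_l)_+$ has the same form with $\tilde w=\max\{b-h-1,\ a+h+1-d,\ 0\}$. If
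$\tilde w\ge w$ the gain is at most $0$, and $b<h<d-a$ gives $\tilde w=w=0$. We have
$\tilde w<w$ exactly when $b>h$ and $a+h+1-d\le b-h-1$, that is, when the cluster is
active. Then $w=b-h$ and $\tilde w=w-1$. The gain is the number of $l$ with
$\max\{a-l,b-d+l\}\le w-1$, and these are the $l$ with $h'+1\le l\le d-h-1$.

In case (iii), $\tilde A_l\ge A_l$ if $t\notin C$, and $\tilde A_l=A_l+1$ if $t\in C$. In
case (iv), $\tilde A_l=A_l+\one\{l\ge d-h\}$, so that
$$\phi(C)=\#\{l:\ r\le l<d-h,\ A_l\ge1\}-\#\{l:\ d-h\le l<r,\ A_l\ge0\}.$$
If $b>h$ or $a+h>d$, then every $A_l$ is at least $1$. For (v), formula \eqref{Al} gives
$A_l\le-1$ and $\tilde A_l\le0$.
\end{proof}

In particular, by \eqref{strict}, a cluster consisting of a single site has gain $0$.

\begin{Proposition}\label{prop:kernel}
There is a constant $C_0$, depending only on $d$, $N$ and the multiplicities, such that
$$|K_r(x,t)|\le C_0\exp\int_0^1\Phi(\eps)\,\frac{d\eps}\eps .$$
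For $r=d$, the reverse inequality holds with $1/C_0$ in place of $C_0$.
\end{Proposition}

\begin{proof}
Replace each site $\tau_j$ by a group of $a_j$ nodes and $b_j$ knots, all distinct, in
$[0,1]$ and within a small distance $\sigma$ of $\tau_j$. We first prove the estimates for
this split system $(X,T)$, with $Q=X\cup T\cup\{x,t\}$. By \eqref{strict}, its height lies
in $[0,d]$ everywhere and in $[1,d-1]$ between the two end groups. So
Lemma~\ref{lem:det} applies both to $(X,T)$ and to $(X\cup\{x\},T\cup\{t\})$, and
Lemma~\ref{lem:gain} remains valid. By Cramer's rule,
$|K_r(x,t)|=|\Delta_r|/\Delta(X,T)$, where $\Delta_r$ is the determinant bordered by the
node $x$ and the function $\varphi_{r,t}$.

The length of an interval with end points in $Q$ is comparable to the length $g$ of its
longest gap. Moreover, $\log(1/g)=\int_0^1\one\{g\le\eps\}\,d\eps/\eps$, and $g\le\eps$
holds exactly when the interval lies in the convex hull of an $\eps$-cluster.
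Lemma~\ref{lem:det} therefore gives
\begin{equation}\label{den}
\log\frac1{\Delta(X,T)}=\int_0^1\sum_C\sum_{l=1}^{d-1}(A_l)_+\,\frac{d\eps}\eps+O(1),
\end{equation}
the outer sum being over the $\eps$-clusters. For $r=d$, we have
$|\Delta_d|=\Delta(X\cup\{x\},T\cup\{t\})$, which satisfies \eqref{den} with $\tilde A_l$
in place of $A_l$. This proves both inequalities for $r=d$.

Let $r<d$. After $r-1$ applications of \eqref{step} to $\Delta_r$, the additional function
is the indicator of $(t,\infty)$. The next subtraction of rows turns its column into zero
or into the unit vector that marks the interval containing $t$. Expanding along this
column and continuing with \eqref{step}, we see that $|\Delta_r|$ is at most the volume of
the set of arrays with
$$z^0=X\cup\{x\},\qquad z^d=T,\qquad z^l\prec z^{l-1}\ \ (l\ne r),\qquad
z^r\cup\{t\}\prec z^{r-1}.$$
For such an array, let $n_l(y)$ be the number of entries of $z^l$ below $y$, increased by
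one if $l\ge r$ and $t<y$. The $d$ differences $n_{l-1}(y)-n_l(y)$ belong to $\{0,1\}$, and
their sum is the height $\tilde h(y)$ of the enlarged system. Hence
$$(l+\tilde h(y)-d)_+\le n_0(y)-n_l(y)\le\min(l,\tilde h(y)).$$
Use this at the two ends of a cluster $C$. It shows that row $l$ has at least
$(\tilde A_l-\one\{t\in C,\ l\ge r\})_+$ entries in the convex hull of $C$.

Now divide the set of arrays into finitely many pieces, according to the gap that contains
each free entry. The volume of a piece is at most the product of the corresponding gap
lengths. This product equals $\exp(-\int_0^1e(\eps)\,d\eps/\eps)$, where $e(\eps)$ counts
the free entries in gaps of length at most $\eps$. For a piece of positive volume, we have
just shown that $e(\eps)\ge\sum_C\sum_l(\tilde A_l-\one\{t\in C,\ l\ge r\})_+$. Together
with \eqref{den}, this gives the upper bound.

It remains to let $\sigma\to0$. Take divided differences within each group of nodes and
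within each group of knots. This multiplies both determinants by the same factor. The
entries then converge, because $(x-t)_+^{d-1}$ has continuous partial derivatives of total
order $d-2$ and $a_j+b_j\le d$. The limiting denominator is nonzero by unisolvence, so
$K_r(x,t)$ converges to the kernel of the original scheme.

Let $\rho$ be the shortest gap of the original set $Q$, and let $\sigma<\rho/4$. For
$\eps<\rho/2$, every cluster of the split system is $\{x\}$, $\{t\}$, or part of one group.
By \eqref{strict}, a part of an interior group satisfies $b<h<d-a$. Thus $\Phi=0$ on
$(0,\rho/2)$ by Lemma~\ref{lem:gain}. On $[\rho/2,1]$, the function $\Phi$ converges
boundedly, outside a finite set, to that of the original scheme. The integrals converge,
and the constants do not depend on $\sigma$.
\end{proof}

\section{Growth of the interpolation error}

\subsection{General schemes}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
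Take $r=d$, $x<t$ and $\tau\in\mathcal T_\delta$. By Lemma~\ref{lem:gain}, only active
clusters have a positive gain. They are disjoint blocks with gains $\omega^+$, so
$\Phi\le\Gamma^+$. For $\eps<\delta$ there is no active cluster, so $\Phi(\eps)\le0$.
Proposition~\ref{prop:kernel} and reflection give $|K_d|\le C_0\delta^{-\Gamma}$, and the
upper bound follows from \eqref{peano}.

For the lower bound we may assume that $\Gamma=\Gamma^+$. Take an optimal family of blocks
of positive weight. Give length $\delta$ to the knot intervals inside these blocks, and a
common length, which is at least $1/N$, to all the others. Let $x$ and $t$ lie in the
middle thirds of the first and last intervals. By Lemma~\ref{lem:gain}, $\Phi(\eps)=0$ for
$\eps<\delta$ and $\Phi(\eps)=\Gamma$ for $\delta\le\eps<1/(3N)$. Hence
$\|K_d(x,\cdot)\|_1$ is at least a constant times $\delta^{-\Gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nak}]
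The heights start with $h_j=j+1$ for $j<k$, stay equal to $k$ up to $j=N-k$, and then
increase by one at each site. So \eqref{strict} holds. A block with $\omega^+>0$ contains a
knot, whence $h'\ge k$ and $1\le h\le k-2$. Such a block contains $\tau_k$ and has weight
at most $k-2$, and no two such blocks are disjoint. The block
$\{\tau_1,\ldots,\tau_{k+1}\}$ has $h=1$, $b=2$ and $h'=k$, so its weight is $k-2$. By
symmetry, $\Gamma^-=\Gamma^+$.
\end{proof}

\subsection{Upper bounds for the Hermite spline}

From now on the scheme is $\Hk$. It is symmetric under reflection and has $d=2k$,
$a_j=2$, $b_j=1$ at the interior sites, and $h_j=j+2$ for $j<N$. So \eqref{strict} holds.
Put
$$u_i=3\cdot2^i-1,\qquad
S_J=\sum_{i=0}^{J-1}(d-1-u_i-u_{i+1})=\sum_{i=0}^{J-1}(2k+1-9\cdot2^i).$$
Since $S_J-u_J=-2+\sum_{i<J}(2k+1-12\cdot2^i)$, we have
\begin{equation}\label{max}
\max_{J\ge0}S_J=\gamma_k,\qquad\max_{J\ge0}\,(S_J-u_J)=\lambda_k-2 .
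\end{equation}

The height is nondecreasing and at least $2$ on $(0,1)$. An active cluster more than
doubles it, because $h'=h+b\ge2h+1$. If there are $J$ active clusters, numbered from the
left by $i=0,\ldots,J-1$, then cluster $i$ has $h\ge u_i$ and $h'\ge u_{i+1}$. A cluster
containing $t$ but not $x$ then has $h\ge u_J$. By Lemma~\ref{lem:gain} and \eqref{max},
$$\Phi(\eps)\le S_J+(d-u_J-r)_+\le\gamma_k+\mu,\qquad\text{where }
\mu=(\lambda_k+d-2-r-\gamma_k)_+ .$$

Let $\tau\in\mathcal T_\delta$, and let $t$ lie in the middle third of a knot interval of
length $g\ge\delta$. For $\eps<g/3$, the cluster of $t$ is $\{t\}$ or contains $x$, so
$\Phi(\eps)\le\gamma_k$. For $\eps<\delta/3$ there is in addition no active cluster, so
$\Phi(\eps)\le0$. Proposition~\ref{prop:kernel} and reflection give
\begin{equation}\label{up}
|K_r(x,t)|\le C\delta^{-\gamma_k}g^{-\mu},
\end{equation}
where $C$ depends only on $k$. On the knot interval, $t\mapsto\Hk\varphi_{r,t}(x)$ is a
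polynomial of degree less than $r$, and it differs from $-K_r(x,t)$ by at most $1$. Hence
\eqref{up} extends to the whole interval, with a larger $C$. It follows that
$$\|K_r(x,\cdot)\|_{p'}\le C'\delta^{-\gamma_k}\max_{\delta\le g\le1}g^{1/p'-\mu}
=C'\delta^{-\max\{\gamma_k,\ \lambda_k+2k-3-r+1/p\}} .$$
This proves the upper bounds in Theorems~\ref{thm:every} and~\ref{thm:sob}.

\subsection{Lower bounds for the Hermite spline}

Let $J_k$ be the number of positive terms in the sum defining $\gamma_k$. Fix
$0\le J\le J_k$ and points $0<c_0<\cdots<c_{J-1}<1$. For small $0<\delta\le\eta$, let
$\mathcal D(\delta,\eta)$ be the set of sequences in which $\tau_1,\ldots,\tau_N$ form
consecutive groups $B_0,\ldots,B_J$ of the following kind.
\begin{itemize}
\item For $i<J$, the group $B_i$ has $3\cdot2^i$ sites. It starts within $\eta$ of $c_i$,
and its spacings lie in $[\delta,2\delta]$.
\item The group $B_J$ consists of the remaining sites. It ends at $1$, and its spacings lie
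in $[\eta,2\eta]$.
\end{itemize}
For $i<J$, the group $B_i$ has $h=u_i$, $b=u_i+1$ and $h'=u_{i+1}$. It is therefore active
whenever it forms a cluster between $x$ and $t$. The group $B_J$ has $h=u_J$ and
$a+h-d=b=d-1-3\cdot2^J$. This number is positive: for $J=0$ because $d\ge6$, and for
$J\ge1$ because $3\cdot2^J\le2d/3\le d-2$. So the equality in Lemma~\ref{lem:gain}(iv)
applies to each of the groups, when $t$ is added to it.

We take $x=c_0/2$, or $x=1/2$ if $J=0$. Let $\eps_0$ be a quarter of the smallest distance
between the points $0,x,c_0,\ldots,c_{J-1},1$. For small $\eta$ and $\eps<\eps_0$, no
cluster meets two of the sets $\{0\},\{x\},B_0,\ldots,B_J$. The scales $\eps$ in
$[\delta/2,2\delta]\cup[\eta/2,2\eta]\cup[\eps_0,1]$ contribute $O(1)$ to the integral in
Proposition~\ref{prop:kernel}, and we disregard them below.

\begin{Lemma}\label{lem:low}
Let $f$ be as in Theorem~\ref{thm:every} and let $1\le J\le J_k$. There exist
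$c_0,\ldots,c_{J-1}$ and $\kappa,\eta_0>0$ such that
$$\|f-\Hk f\|_\infty\ge\kappa\,\delta^{-S_J}\qquad
\text{for all }\tau\in\mathcal D(\delta,\eta),\quad0<\delta\le\eta\le\eta_0 .$$
\end{Lemma}

\begin{proof}
Put $u=u_J$ and $\psi_c(t)=(t-c)^{d-1-u}(1-t)^u$. There is a point $c\in(0,1)$ with
\begin{equation}\label{nonzero}
\int_c^1\psi_c(t)f^{(d)}(t)\,dt\ne0 .
\end{equation}
Otherwise, differentiating $d-u$ times in $c$ would give $f^{(d)}=0$. Take $c_{J-1}=c$ and
choose the other $c_i$ arbitrarily. It suffices to show that every sequence of
configurations with $\eta\to0$ has a subsequence along which
$\delta^{S_J}(f-\Hk f)(x)$ has a nonzero limit. We study $P(t)=\delta^{S_J}K_d(x,t)$ along
such a sequence.

For $\eps<\delta/2$ there is no active cluster. At the other scales, the only possible
active clusters are $B_0,\ldots,B_{J-1}$. Indeed, $B_J$ either falls into single sites or
lies in the cluster of the end point $1$. Thus $P$ is uniformly bounded for $t>x$. For
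$t<x$, no site lies between $t$ and $x$, so $K_d(x,t)$ is itself bounded. For fixed $t<c$,
the group $B_{J-1}$ eventually does not lie between $x$ and $t$. Hence
$|P(t)|\le C\delta^{S_J-S_{J-1}}\to0$.

Now fix $t\in(c,1)$. Eventually $t$ lies between $B_{J-1}$ and $B_J$, at distances
$t-c+o(1)$ and $1-t+o(1)$ from them. For $\eps<\delta/2$ we have $\Phi=0$. At the other
scales, Lemma~\ref{lem:gain} gives the following.
\begin{itemize}
\item If $t$ is a cluster by itself, then $\Phi=S_J$.
\item If $t$ joins $B_{J-1}$, the gain of this group changes from $d-1-u_{J-1}-u$ to
$-u_{J-1}$, so $\Phi=S_J-(d-1-u)$.
\item If $t$ joins $B_J$, the gain of this group changes from $0$ to $-u$, so $\Phi=S_J-u$.
\end{itemize}
By Proposition~\ref{prop:kernel}, we eventually have
$C^{-1}\psi_c(t)\le|P(t)|\le C\psi_c(t)$, with $C$ independent of $t$.

Between $B_{J-1}$ and $B_J$, the function $P$ is a bounded polynomial of degree at most
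$d-1$. Along a subsequence it converges on $(c,1)$ to such a polynomial $\psi$, and
$C^{-1}\psi_c\le|\psi|\le C\psi_c$. The zeros of $\psi_c$ at $c$ and $1$ have total
multiplicity $d-1$, so $\psi=\alpha\psi_c$ for some $\alpha\ne0$. By \eqref{peano} and
dominated convergence, $\delta^{S_J}(f-\Hk f)(x)$ tends to $\alpha$ times the integral in
\eqref{nonzero}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:every}]
For $k\ge5$, use Lemma~\ref{lem:low} with $J=J_k$ and $\eta=\delta$. For $k=3,4$ we have
$\gamma_k=0$, and any fixed $\tau$ will do. Indeed, a spline of degree $2k-1$ that belongs
to $C^{2k}$ is a polynomial, so $f\ne\Hk f$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:sob}]
Theorem~\ref{thm:every} with $f(x)=x^{2k}$ gives the lower bound of order
$\delta^{-\gamma_k}$. This settles $r=2k$, since $\lambda_k\le\gamma_k$.

Let $r<d$, and let $J\le J_k$ be the number of positive terms in the sum defining
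$\lambda_k$. Take any fixed $c_i$, a sequence $\tau\in\mathcal D(\delta,\delta)$, and
$t=1-\delta/2$. For the kernel $K_d$, Lemma~\ref{lem:gain} gives $\Phi=0$ below
$\delta/2$, and $\Phi=S_J-u_J=\lambda_k-2$ on $(2\delta,\eps_0)$. So the function
$f=\varphi_{d,t}$ satisfies
$$|f(x)-\Hk f(x)|=|K_d(x,t)|\asymp\delta^{2-\lambda_k},\qquad
\|f^{(r)}\|_p\le\delta^{d-1-r+1/p}.$$
The quotient gives the second exponent.

For the stated special cases it remains to check that $\beta_k\ge\gamma_k+1$. This is clear
if $J_k=0$. Otherwise, \eqref{max} gives $\beta_k=\max_J(S_J+k-u_J)$. The values at $J=J_k$
and $J=J_k-1$ are integers with sum $2\gamma_k+1$, and the claim follows.
\end{proof}

\subsection{Random knots}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $g_j=\tau_{j+1}-\tau_j$ and take $r=d$. An active $\eps$-cluster has $h\ge2$, $b\ge3$
and $h'\ge5$. It thus contains at least two spacings $g_j\le\eps$, and its gain is at most
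$2k-8$. Hence $\Phi(\eps)\le(k-4)\,\#\{j:g_j\le\eps\}$. By Proposition~\ref{prop:kernel},
reflection and \eqref{peano},
$$\|f-\Hk f\|_\infty\le C_0\|f^{(2k)}\|_\infty\prod_jg_j^{-(k-4)} .$$
The spacings are uniformly distributed on a simplex, so the right side has a finite moment
of order $s$ when $s(k-4)<1$.

Conversely, use Lemma~\ref{lem:low} with $J=1$ and a small fixed $\eta$. Only the two
spacings of $B_0$ are constrained in terms of $\delta$, so $\mathcal D(\delta,\eta)$ has
probability at least a constant times $\delta^2$. On this event the error is at least
$\kappa\delta^{-(2k-8)}$. For large $y$, the probability that the error exceeds $y$ is
therefore at least a constant times $y^{-1/(k-4)}$. The moment of order $1/(k-4)$ is
infinite.
\end{proof}

\section{Consequences for the alternative arguments}

\subsection{Option A: separated knots}

Suppose that all spacings are at least a fraction $\delta$ of $\tau_{2k-3}-\tau_0$. By
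Theorem~\ref{thm:sob}, the two conjectures then hold with constants of order
$\delta^{-\beta_k}$ and $\delta^{-\gamma_k}$, and with no constants of smaller order. By
Theorem~\ref{thm:every}, the second order is already reached by the single function
$x^{2k}/(2k)!$, which is the leading term of the bias in the argument of \cite{BW07}.
A bound of the form $\delta^{-Ck}$, with $C$ independent of $k$, is impossible for either
conjecture.

\subsection{Options B and C: weak parameters}

After an affine change of variable, the class that indexes the empirical process
$\mathbb E_n$ of \cite{BFW} contains the functions
$$F_{x,\tau}(t)=\Hk\varphi_{k,t}(x)\,\one\{0\le t\le1\}
=\big(\varphi_{k,t}(x)-K_k(x,t)\big)\,\one\{0\le t\le1\}.$$
By Theorem~\ref{thm:sob}, their largest supremum norm over $\tau\in\mathcal T_\delta$ has
order $\delta^{-\beta_k}$, and their largest $L_2$ norm has order $\delta^{-\beta_k+1/2}$.
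Passing to $L_2$ thus saves a factor of exact order $\delta^{1/2}$.

Let $G_0$ have a density bounded below by $m_0>0$ on $[0,1]$, and let $\mathbb G_n$ be the
empirical distribution of a sample from $G_0$. Since $\int_0^1F_{x,\tau}=x^k/k!\le1$, the
variance of $F_{x,\tau}$ under $G_0$ is at least $m_0(\|F_{x,\tau}\|_2^2-1)$. Hence there
is a constant $\kappa_k>0$ such that, for all small $\delta$ and every $n$,
$$E\sup_{x\in[0,1],\ \tau\in\mathcal T_\delta}
n\Big|\int F_{x,\tau}\,d(\mathbb G_n-G_0)\Big|^2\ \ge\ \kappa_k\,m_0\,\delta^{-(2\beta_k-1)} .$$
As $\beta_k\ge1$ for all $k\ge3$, both the weak variance of the unrestricted class and the
second moment of its supremum are infinite. A maximal inequality cannot give a finite bound
on this second moment, whether it uses strong or weak parameters. These statements concern
the method of interpolation only. They do not bear on the truth of the conjectured rates
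for the estimators, whose knots are neither arbitrary nor uniformly distributed.

\end{document}
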